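# Sharp Bounds for Strict Interiorness in the Penalty-Barrier Direct Transcription Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuenhofen's convergence proof from July 2018 uses the fact that penalty-barrier minimizers in function space satisfy $z\ge\tau/L$. Here $\tau$ is the barrier parameter and $L$ bounds the cost of increasing $z$. We determine what remains of this property for local minimizers with $z\le R$ in a Finite Element space of degree $p$.

Let $K=LR/\tau$ and $\gamma_p=p^2/\lfloor (p+2)^2/4\rfloor$. If the barrier is integrated exactly, then $z$ is at least an absolute constant times $Re^{-\gamma_pK}$. Convex examples show that $\gamma_p$ cannot be lowered. If the barrier is evaluated by quadrature, then a guarantee of positivity takes $e^{(\gamma_p/2+o(1))K}$ Gauss-Legendre points per element, for fixed $p$ and $K\to\infty$. In contrast, $\mathcal O(pK)$ Gauss-Lobatto points suffice. For $p\ge2$ this order is optimal among all positive rules that are exact for degree $p$.

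Exponentially small distances also occur in a scalar time-invariant linear-quadratic problem. For $p\ge 2$ they appear on a positive fraction of uniform meshes, when the penalty parameter and $\tau/h^2$ tend to zero.

## Contents

1. Introduction
2. Polynomial Inequalities
3. Exact Barrier
4. Barrier with Quadrature
5. Two Regular Problems
6. Conclusions

# 1 Introduction

## 1.1 Problem Statement

We use the setting of [1]. On a bounded interval $\Omega$, the unknown is $x=(y,z)\in\mathcal X:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$. The task is to minimize
$$F(x):=\int_\Omega f(\dot y,y,z,t)\,dt$$
subject to path constraints $c(\dot y,y,z,t)=0$, point constraints $b=0$ on $y$, and $z\ge0$. With the residual $r(x):=\|c\|_{L^2}^2+\|b\|_2^2$ and parameters $\omega,\tau\in(0,1/2]$, put
$$F_\omega:=F+\frac{r}{2\omega},\qquad \Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}\,dt,\qquad F_{\omega,\tau}:=F_\omega+\tau\Gamma .$$
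The space $\mathcal X_{h,p}$ consists of piecewise polynomials of degree at most $p\ge1$ on a mesh of size $h$. Only $y$ is required to be continuous.

Theorem 2.2 of [1], called *Strict Interiorness*, states that minimizers of $F_{\omega,\tau}$ in $\mathcal X$ obey $z\ge\tau/L_\omega$, where $L_\omega$ is a Lipschitz constant of $F_\omega$. No discrete counterpart is proved there. Instead, $z\ge\tau/(2L_\omega)$ is added to the discrete problem as a constraint, which we call the *floor*.

The later paper [3] states the discrete problem without a floor, and relies on the integral barrier to enforce $z\ge0$ on all of $\Omega$. Its implementation uses $2p$ Gauss-Legendre points per element, and refers to [2] for further precautions.

We ask how far the barrier alone keeps a Finite Element minimizer from zero, and how many quadrature points it needs to keep the minimizer positive.

## 1.2 Assumptions

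Let $\mathcal P_p$ be the polynomials of degree at most $p$ on $[0,1]$, and $\mathcal P_p^+$ those that are nonnegative there. Integrals without limits are over $[0,1]$.

A *rule* $Q$ is either the exact integral, or a quadrature formula with $q$ nodes in $[0,1]$ and positive weights that is exact on $\mathcal P_p$. Applying $Q$ to the barrier on each element gives $\Gamma_Q$. The term $F_\omega$ is always evaluated exactly.

We fix an element $T$ and one component of $z$, which we again call $z$. We assume:

1. **Minimality:** $x_h$ is a local minimizer of $F_\omega+\tau\Gamma_Q$ in $\mathcal X_{h,p}$, with finite value. No floor is imposed.
2. **Slope:** For bounded $v\ge0$, adding $\varepsilon v$ to $z_h$ increases $F_\omega$ by at most $\varepsilon L\int_\Omega v\,dt+o(\varepsilon)$ as $\varepsilon\downarrow0$.
3. **Size:** $z_h\le R$ on $T$.

### Remarks

- For bounded Lipschitz data, Assumption 2 holds with $L=\mathcal O(1/\omega)$ by [2, Lemma 1]. In $\mathcal X$, this one-sided condition already gives $z\ge\tau/L$.
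- We consider local minimizers because $F_{\omega,\tau}$ is unbounded below when $F_\omega$ is bounded: let $z\to\infty$. Our examples are convex, with unbounded data and unique global minimizers. Bounding their data outside a large box keeps these as local minimizers.
- Values of $z_h$ at the ends of $T$ are limits from inside $T$.

## 1.3 Results

Define
$$K:=\frac{LR}{\tau},\qquad w_p:=\frac1{\lfloor(p+2)^2/4\rfloor},\qquad \gamma_p:=p^2w_p .$$
Thus $\gamma_1=1/2$, $\gamma_2=1$, $\gamma_3=3/2$, and $1/2\le\gamma_p<4$ for all $p$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between lines.

| Barrier | Guarantee on $\overline T$ | Limit of improvement |
|---|---|---|
| exact | $z_h\ge (R/C)\,e^{-\gamma_pK}$ | $\gamma_p$ cannot be lowered |
| Gauss-Legendre | $z_h>0$ if $q\ge Cp\,e^{\gamma_pK/2}$ | can fail if $q\le e^{(\gamma_p-\varepsilon)K/2}$, for $K$ large given $p,\varepsilon$ |
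| Gauss-Lobatto | $z_h>0$ if $q\ge CpK$ | for $p\ge2$, every rule can fail if $q\le pK/C$ |

### Remarks on Earlier Work

Positivity without a rate is known from moment problems with Burg entropy, where the gradient of the logarithmic integral blows up at the boundary [4, 5]. That a finite barrier value alone does not exclude contact is noted, for example, in [6].

The idea of combining an $L^1$-bound for the barrier gradient with a modulus of continuity appears in Schiela's work on state constraints [7]. Together with Markov's inequality, it readily gives a distance of order $Re^{-p^2K}$.

Our contributions are the sharp exponent, which stays bounded in $p$, the matching examples, and the quadrature counts. We know of no earlier versions of these. The inequalities of Markov, Bernstein and Nikolskii, the kernels, and the quadrature weights used below are classical [8, 9].

## 1.4 Outline

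Section 2 reduces the question to an inequality for one polynomial. Sections 3 and 4 solve the resulting extremal problems without and with quadrature. Section 5 exhibits the exponential behaviour in two problems with polynomial data.

# 2 Polynomial Inequalities

We first pass to the reference element. We then treat minima inside the element and at its ends separately.

## 2.1 Reduction

Write $T=(t_T,t_T+|T|)$ and $u(s):=z_h(t_T+s|T|)/R$. Then $u\le1$, and $u>0$ at the nodes of $Q$. For the exact integral, $u>0$ almost everywhere.

**Lemma 2.1** (Reduction). *We have $K\ge1$ and*
$$Q(\varphi/u)\le K\int\varphi\qquad\forall\varphi\in\mathcal P_p^+ .\tag{1}$$

Proof: Since $z$ may be discontinuous, we can add $\varepsilon R\varphi$ to $z_h$ on $T$ alone. Assumptions 1 and 2 give
$$\tau\,Q\Big(\frac{\log(u+\varepsilon\varphi)-\log u}{\varepsilon}\Big)\le LR\int\varphi+o(1).$$
Monotone convergence yields (1). Taking $\varphi=1$ shows $K\ge1$. □

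Let $m:=\min u=u(s_0)$ and $m_+:=\max\{m,0\}$. Put $v:=(u-m)/(1-m)$, or $v:=0$ if $m=1$. Then $0\le v\le1$ and $v(s_0)=0$. The identity $u=v+m(1-v)$ and Markov's inequality for $v-\frac12$ give
$$u\le m_++v,\qquad |v'|\le p^2,\qquad |v''|\le2p^4 .\tag{2}$$

## 2.2 Minima inside an Element

An inner minimum is at worst polynomially small.

**Lemma 2.2** (Inner Minimum). *There is $C_0$ with the following property. If $0<s_0<1$ and $Q$ is exact up to degree $C_0pK$, then $m\ge1/(C_0K^2)$.*

Proof: Substitute $s=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $s_0$. Put
$$\Delta_j:=\frac{\sin\theta_0}{j}+\frac1{j^2},\qquad n:=\lfloor p/2\rfloor+1 .$$

We first show
$$v(s)\le C\,(s-s_0)^2/\Delta_n^2\qquad\forall s\in[0,1].\tag{3}$$
As $\Delta_p\le\Delta_n\le4\Delta_p$, we may use $\Delta_p$ instead. Note that $v'(s_0)=0$. If $\sin\theta_0\le1/p$, then $\Delta_p\le2/p^2$, and (3) follows from (2).

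Now let $\sin\theta_0>1/p$. Bernstein's inequality bounds
$$\frac{d^2v}{d\theta^2}=\tfrac14v''\sin^2\theta+\tfrac12v'\cos\theta$$
in modulus by $p^2/2$. Hence $|v''|\le4p^2/\sin^2\theta$. For $|s-s_0|\le\Delta_p/16\le\sin^2\theta_0/8$ we have $\sin^2\theta\ge\sin^2\theta_0/2$. There $|v''|\le C/\Delta_p^2$, and Taylor's formula gives (3). For all other $s$, it follows from $v\le1$.

Next we use the Fejér kernels
$$\chi_j(s):=\Phi_j(\theta-\theta_0)+\Phi_j(\theta+\theta_0),\qquad \Phi_j(\alpha):=\Big(\frac{\sin(j\alpha/2)}{j\sin(\alpha/2)}\Big)^2 .$$
They belong to $\mathcal P_{j-1}^+$. With $Y:=1+j|\theta-\theta_0|$ we have
$$\chi_j\le CY^{-2},\qquad|s-s_0|\le\Delta_jY^2,\qquad ds/d\theta\le j\Delta_jY .$$
Therefore
$$\int\chi_j^2+\int\chi_j^4\le C\Delta_j,\qquad\int\chi_j^4\,(s-s_0)^2\le C\Delta_j^3 .$$
For $j\ge n$, both $\chi_n$ and $\chi_j$ exceed $1/2$ where $|\theta-\theta_0|\le1/j$. In the variable $s$, this set has length at least $\Delta_j/C$. So $\int\chi_n\chi_j^2\ge\Delta_j/C$.

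Suppose $Q$ is exact up to degree $4j+p$. The Cauchy-Schwarz inequality and (1) with $\varphi=\chi_n^2$ give
$$\Big(\int\chi_n\chi_j^2\Big)^2\le Q(\chi_n^2/u)\;Q(\chi_j^4u)\le K\int\chi_n^2\int\chi_j^4u .$$
Insert (2), (3) and the kernel bounds. With $\eta_j:=\Delta_j/\Delta_n$ and some $C_1\ge1$, we obtain
$$1\le C_1K\,(m_+/\eta_j+\eta_j).$$

We have $\eta_n=1$, $\eta_j\le n/j$ and $\eta_{j+1}\ge\eta_j/4$. Take the first $j\ge n$ with $\eta_j\le1/(2C_1K)$. Then $j\le2C_1Kn+1$, so the required exactness holds if $C_0$ is large. Also $\eta_j\ge1/(8C_1K)$. Hence $m_+\ge1/(4C_1K)^2$. □

## 2.3 Minima at the Ends

Let $P_j$ be the Legendre polynomials on $[0,1]$, normalized by $P_j(0)=1$. They satisfy
$$|P_j|\le1,\qquad|P_j'|\le j(j+1)=-P_j'(0),\qquad\int P_j^2=\frac1{2j+1}.$$
Put $k_n:=\sum_{j=0}^n(2j+1)P_j$. Then $|k_n|\le k_n(0)=\int k_n^2=(n+1)^2$. Let $H_q:=\sum_{j=1}^q1/j$, so that $\frac12<H_q-\log q\le1$.

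**Lemma 2.3** (End Weight).

1. *Every $\varphi\in\mathcal P_p^+$ satisfies $w_p\,\varphi(0)\le\int\varphi$.*
2. *Some $\varphi_p\in\mathcal P_p^+$ satisfies $1-p^2s\le\varphi_p\le1$ and $\int\varphi_p=w_p$.*
3. *The Gauss-Legendre rule satisfies $Q(1/s)=2H_q$.*

Proof: For $p=2n$, use the Radau rule with $n+1$ nodes, one of them at $0$. For $p=2n+1$, use the Lobatto rule with $n+2$ nodes. In each case the rule is positive, is exact on $\mathcal P_p$, and has weight $w_p$ at $0$. This proves 1.

For 2, take
$$\varphi_{2n}:=\Big(\frac{k_n}{k_n(0)}\Big)^2,\qquad\varphi_{2n+1}:=(1-s)\Big(\frac{P_{n+1}'}{P_{n+1}'(0)}\Big)^2 .$$
The first has integral $(n+1)^{-2}$. For the second, symmetry and integration by parts give
$$\int(1-s)P_{n+1}'^{\,2}=\tfrac12\big[P_{n+1}P_{n+1}'\big]_0^1=(n+1)(n+2).$$
So both have integral $w_p$. Both take values in $[0,1]$ and equal $1$ at $0$. Markov's inequality gives the lower bound.

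For 3, the Christoffel-Darboux formula reads $P_{j-1}-P_j=2s\,k_{j-1}/j$. Since $P_q$ vanishes at the nodes,
$$Q(1/s)=Q\Big(\frac{1-P_q}{s}\Big)=\sum_{j=1}^q\frac2j\int k_{j-1}=2H_q .$$
□

# 3 Exact Barrier

In this section $Q$ is the exact integral. We prove a bound for the distance to zero and then construct problems that attain its exponent.

## 3.1 Distance to Zero

**Theorem 3.1** (Discrete Interiorness). *Under Assumptions 1–3, for every degree and every mesh,*
$$\min_{\overline T}z_h\ge\frac RC\,e^{-\gamma_pK}.$$

Proof: If $0<s_0<1$, use Lemma 2.2 and $\gamma_p\ge1/2$. Otherwise we may assume $s_0=0$ by reflection. Then $u\le m+p^2s$ by (2). Inequality (1) with $\varphi_p$ gives
$$\gamma_pK\ge p^2\int\frac{\varphi_p}{u}\ge\int_0^1\frac{1-\sigma}{m+\sigma}\,d\sigma\ge\log\frac1m-1 .$$
□

The same constant governs other barriers. Call $\beta\in C^1(0,\infty)$ a *barrier function* if it is convex and decreasing with $\beta(0+)=\infty$. In $\mathcal X$, Assumption 2 bounds the derivative: $\tau|\beta'(z)|\le L$. In $\mathcal X_{h,p}$ it gives a bound for $\beta$ itself.

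**Theorem 3.2** (General Barrier). *Replace $-\log$ by a barrier function $\beta$, and fix $p,L,R$. Under Assumptions 1–3, $z_h>0$ on $\overline T$ and*
$$\tau\,\beta\big(\min_{\overline T}z_h\big)\le\gamma_pLR+o(1)\qquad(\tau\to0).$$

Proof: Write $z=Ru$. As in Lemma 2.1, $\tau\int|\beta'(z)|\varphi\le L\int\varphi$ for $\varphi\in\mathcal P_p^+$.

Let $\eta\in(0,1)$. Suppose that $z\le z(s_0)+a|s-s_0|$ and $\varphi\ge1-\eta$ on an interval of length $\delta$ with endpoint $s_0$. Since $|\beta'|$ decreases, integration over this interval gives
$$(1-\eta)\,\tau\,\big(\beta(z(s_0))-\beta(a\delta)\big)\le aL\int\varphi .$$
For $s_0=0$, take $a=p^2R$, $\varphi=\varphi_p$ and $\delta=\eta/p^2$. The case $s_0=1$ is symmetric. For $0<s_0<1$, the bound for $v''$ in (2) allows $a=\gamma_pR$, $\varphi=1$ and $\delta=1/(2p^4)$.

In all cases the right-hand side is $\gamma_pLR$. In particular $z(s_0)>0$. Now let $\tau\to0$ and then $\eta\to0$. □

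## 3.2 Sharpness

All worst-case examples come from one construction. It rests on the classical duality between moments and nonnegative polynomials [10].

**Lemma 3.3** (Prescribed Derivative). *Let $\zeta\in\mathcal P_p$. Let $\nu$ be a linear functional on $\mathcal P_p$ with $\nu(\varphi)<\int\varphi$ for all $\varphi\in\mathcal P_p^+\setminus\{0\}$. Then there is a polynomial $\rho>0$ on $[0,1]$ such that*
$$G(u):=\int\big(u+\rho\,e^{\zeta-u}\big)$$
*is strictly convex and coercive on $\mathcal P_p$, with $G'(\zeta)=\nu$.*

Proof: The functionals $\varphi\mapsto\int\rho\varphi$ with positive polynomials $\rho$ form a convex cone. They are all nonnegative on $\varphi$ exactly when $\varphi\in\mathcal P_p^+$. So the closure of this cone is the dual cone of $\mathcal P_p^+$.

The functional $\varphi\mapsto\int\varphi-\nu(\varphi)$ lies in the interior of the dual cone. In finite dimensions, a convex set contains the interior of its closure. Hence this functional is represented by some $\rho$, which means $G'(\zeta)=\nu$. The integrand of $G$ is strictly convex and grows at least linearly in $|u|$. □

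We turn $G$ into a problem on $\Omega=(0,1)$ with $n_y=0$, $n_z=1$ and no equality constraints:
$$f(z,t):=z+\rho(s)\,e^{\zeta(s)-z},\qquad s:=2^it-1\quad\text{for }t\in(2^{-i},2^{1-i}),\ i\ge1.\tag{S}$$
It has a unique bounded solution, and Assumption 2 holds with $L=1$.

For (S) we always use a uniform mesh with $h=2^{-i}$, $i\ge1$, and the element $T=(h,2h)$. The elements decouple. On $T$, the discrete objective is $h$ times the sum of $G$ and the barrier term on the reference element. The minimizer on $T$ is therefore the same for all these meshes.

For $\delta\in(0,1)$ we also need the polynomial
$$\zeta_\delta(s):=(1-\delta)\,\frac{1-\cos(p\arccos(1-2s))}{2}+\frac{\delta s}{2}.$$
It satisfies $\zeta_\delta(0)=0$, $\zeta_\delta'(0)\ge(1-\delta)p^2$, and $0<\zeta_\delta<1$ on $(0,1]$.

**Theorem 3.4** (Sharpness). *Let $p\ge1$ and $\varepsilon>0$. There are a problem (S) and a number $A>\gamma_p-\varepsilon$ such that the following holds for every barrier function $\beta$. For small $\tau$, the discrete minimizer satisfies Assumptions 1–3 with $L=R=1$, and*
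$$\lim_{\tau\to0}\tau\,\beta\big(z_h(t_T)\big)=A$$
*uniformly in $h=2^{-i}$. For the logarithm this reads $z_h(t_T)=e^{-(A+o(1))K}$.*

Proof: Take $\zeta=\zeta_\delta$ and $\nu(\varphi)=\kappa\varphi(0)$ with $\kappa:=(1-\delta)w_p$. By Lemma 2.3, we can apply Lemma 3.3. Since $G'(\zeta)(\varphi-\zeta)=\kappa\varphi(0)\ge0$ on $\mathcal P_p^+$, the unique minimizer of $G$ on $\mathcal P_p^+$ is $\zeta$.

We have $G(u)\ge\int u$, and $\beta$ has an affine minorant. So for small $\tau$, the functional $G+\tau\int\beta(\cdot)$ has a unique minimizer $u_\tau$ on $\mathcal P_p^+$, and these minimizers stay bounded. Comparison with $\zeta+\eta$ gives $\limsup G(u_\tau)\le G(\zeta+\eta)$ for every $\eta>0$. Thus $u_\tau\to\zeta$ in $\mathcal P_p$. In particular $u_\tau\le1$ for small $\tau$.

By Theorem 3.2, $u_\tau$ is positive, hence stationary. Testing with the constant $1$ gives
$$\tau\int|\beta'(u_\tau)|=G'(u_\tau)1\to\kappa .$$
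Given $\eta\in(0,1)$, choose $s_1>0$ such that $|u_\tau'/\zeta'(0)-1|\le\eta$ on $[0,s_1]$ for small $\tau$. On $[s_1,1]$, $u_\tau$ stays away from zero, so this part contributes only $\mathcal O(\tau)$. Now
$$\tau\beta(u_\tau(0))=\tau\int_0^{s_1}|\beta'(u_\tau)|\,u_\tau'\,ds+\mathcal O(\tau).$$
Since $\eta$ is arbitrary, the limit is $A:=\kappa\zeta'(0)\ge(1-\delta)^2\gamma_p$. It remains to choose $\delta$ small. □

# 4 Barrier with Quadrature

We return to the logarithm. A quadrature barrier enforces positivity only at its nodes. We determine how many nodes make $z_h$ positive on the whole element.

## 4.1 Sufficient Numbers of Points

**Theorem 4.1** (Positivity). *Under Assumptions 1–3, $z_h>0$ on $\overline T$ in each of these cases:*

1. *$Q$ is the Gauss-Lobatto rule with $q\ge CpK$.*
2. *$Q$ is the Gauss-Legendre rule with $q\ge Cp\,e^{\gamma_pK/2}$.*

Proof: Both rules are exact up to degree $2q-3$, and $e^{\gamma_pK/2}\ge K/4$. So Lemma 2.2 settles the case $0<s_0<1$. For the Lobatto rule the ends are nodes, which proves 1.

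For the Legendre rule, suppose $m\le0$. By symmetry let $s_0=0$. Then $u\le p^2s$ by (2). Using (1), Lemma 2.3 and $1-\varphi_p\le\min\{1,p^2s\}$, we find
$$\gamma_pK\ge Q(\varphi_p/s)=2H_q-\int\frac{1-\varphi_p}{s}\ge2H_q-1-2\log p>2\log\frac qp .$$
This contradicts the bound on $q$. □

## 4.2 Necessary Numbers of Points

The exponent for the Legendre rule is exact. For $p\ge 2$, no choice of nodes and weights improves on the order of the Lobatto rule.

**Theorem 4.2** (Loss of Positivity). *Let $K\ge2$, and let one of the following hold:*

1. *$p\ge2$, and $Q$ is any quadrature rule as in Section 1.2 with $q\le pK/C$.*
2. *$Q$ is the Gauss-Legendre rule with $q\le e^{(\gamma_p-\varepsilon)K/2}$, where $\varepsilon>0$ and $K$ is large in terms of $p$ and $\varepsilon$.*

*Then there is a problem (S), depending on $Q$ and $K$, whose discrete minimizer for $\tau=1/K$ satisfies Assumptions 1–3 with $L=R=1$ and is negative somewhere in $T$.*

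Proof: It suffices to find $u_0\in\mathcal P_p^+$ with $u_0\le1$ that has a zero in $[0,1]$, is positive at the nodes, and satisfies
$$Q(\varphi/u_0)<K\int\varphi\qquad\forall\varphi\in\mathcal P_p^+\setminus\{0\}.\tag{4}$$
Indeed, by compactness (4) persists for $\zeta:=u_0-\eta$ with small $\eta>0$. Apply Lemma 3.3 with $\nu(\varphi):=\tau Q(\varphi/\zeta)$. Then $\zeta$ is stationary for the strictly convex functional $G-\tau Q(\log(\cdot))$, so it is the minimizer.

*Case 1.* Remove from $[\frac14,\frac34]$ all points within $1/(8q)$ of a node. The remaining set has measure at least $1/4$. The integral of $Q((s-s_*)^{-2})$ over $s_*$ in this set is at most $16q$. So some $s_*\in[\frac14,\frac34]$ that is not a node satisfies
$$Q\big((s-s_*)^{-2}\big)\le64q .\tag{5}$$

With $n:=\lfloor p/2\rfloor$ and $\alpha:=\arcsin|s-s_*|$, define
$$u_0(s):=\frac1n\sum_{j=1}^n\sin^2(j\alpha).$$
This is a polynomial of degree $2n$ with values in $[0,1]$, and $u_0(s_*)=0$. If $n\alpha\le\pi/2$, then $\sin(j\alpha)\ge2j\alpha/\pi$ for all $j\le n$. Otherwise $\sum_j\cos(2j\alpha)\le1/(2\sin\alpha)\le n/2$, so $u_0\ge1/4$. Together,
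$$\frac1{u_0}\le C\Big(1+\frac1{p^2(s-s_*)^2}\Big).$$

Let $\varphi\in\mathcal P_p^+$. Nikolskii's inequality for the trigonometric polynomial $\varphi\big(\frac{1-\cos\theta}2\big)\sin\theta$ gives $\varphi\le Cp\int\varphi$ on $[\frac18,\frac78]$. We combine this with (5) for the nodes in that interval. The other nodes have $|s-s_*|\ge1/8$, and for them we use $Q(\varphi)=\int\varphi$. Thus
$$Q(\varphi/u_0)\le C\Big(1+\frac qp\Big)\int\varphi .$$
Exactness on $\mathcal P_p$ forces $q>p/2$, so (4) follows.

*Case 2.* Take $u_0=\zeta_\delta$ with $\delta\gamma_p<\varepsilon$. The only zero of $u_0$ is the simple zero at $0$. Hence $\varphi/u_0-\varphi(0)/(u_0'(0)s)$ is bounded by $D\int\varphi$, where $D$ depends only on $p$ and $\delta$. Lemma 2.3 gives
$$Q(\varphi/u_0)\le\Big(\frac{2H_q}{(1-\delta)\gamma_p}+D\Big)\int\varphi .$$
Since $2H_q\le2+(\gamma_p-\varepsilon)K$, this proves (4) for large $K$. □

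**Remark: On Violations** These counts concern the sign of $z_h$. They do not say that the negative values are large.

# 5 Two Regular Problems

The data of (S) oscillate on the scale of the mesh. We now show that exponentially small distances do not require this. We first study a quadratic problem on one element.

## 5.1 Quadratic Element Problem

For $\vartheta\in(0,1]$, equip $\mathcal P_p$ with the Hilbert norm
$$\|\varphi\|_\vartheta^2:=\|\Pi\varphi\|_{L^2}^2+\vartheta^{-1}\|\varphi-\Pi\varphi\|_{L^2}^2,$$
where $\Pi$ is the $L^2$-projection onto $\mathcal P_{p-1}$. The polynomial $k:=k_{p-1}+\vartheta(2p+1)P_p$ satisfies $\langle k,\varphi\rangle_\vartheta=\varphi(0)$, $|k|\le k(0)$ and $k(0)\ge1$.

**Lemma 5.1** (Contact at an End). *Let $d\in\mathcal P_p$ with $d(0)<0$. Put $\kappa:=-d(0)/k(0)$ and $\zeta:=d+\kappa k$, and suppose $\zeta(s)\ge as$ on $[0,1]$. Let $\mu>0$ and $\varepsilon\ge0$, and let $u\in\mathcal P_p^+$ satisfy $Q(1/u)<\infty$ and*
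$$\big|\langle u-d,\varphi\rangle_\vartheta-\mu\,Q(\varphi/u)\big|\le\varepsilon\|\varphi\|_\vartheta\qquad\forall\varphi\in\mathcal P_p .$$
*If $0<a'\le a-2p^2(p+1)(\varepsilon+\sqrt\mu)$, then $\|u-\zeta\|_\vartheta\le\varepsilon+\sqrt\mu$ and*
$$\frac{a'(\kappa-\varepsilon)}{\mu}\le\begin{cases}\log\big(1+a'/u(0)\big)&\text{for the exact integral,}\\ 2H_q&\text{for the Gauss-Legendre rule.}\end{cases}$$

Proof: Put $e:=u-\zeta$ and $\nu(\varphi):=\mu Q(\varphi/u)$. The hypothesis becomes
$$\big|\langle e,\varphi\rangle_\vartheta+\kappa\varphi(0)-\nu(\varphi)\big|\le\varepsilon\|\varphi\|_\vartheta .\tag{6}$$
Take $\varphi=e$. Since $e(0)\ge0$, $\nu(u)=\mu$ and $\nu(\zeta)\ge0$, we get $\|e\|_\vartheta^2\le\mu+\varepsilon\|e\|_\vartheta$. This is the first claim.

The inequalities of Markov and Nikolskii give $|e'|\le2p^2(p+1)\|e\|_\vartheta$. So $u(s)\ge u(0)+a's$.

Now take $\varphi=k$ in (6). This yields $\kappa k(0)\le k(0)\,(\nu(1)+\varepsilon)$, and therefore
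$$\kappa-\varepsilon\le\mu\,Q\Big(\frac1{u(0)+a's}\Big).$$
Integrate, or use Lemma 2.3. □

## 5.2 A Junction

For $t_J\in(0,1)$, consider
$$\min\int_0^1\Big(\frac{z^2}2+y-(1-t_J)\,\dot y\Big)dt\quad\text{subject to}\quad\dot y-z=0,\quad y(0)=0,\quad z\ge0.\tag{J}$$
The unique optimal control is $z^*=\max\{t-t_J,0\}$.

We use a uniform mesh and write $t_J=t_T+\xi h$, where $T$ contains $t_J$. Let $p\ge2$ and
$$A(\xi):=\frac{\xi}{p^2}\Big(1-\frac{p^2-1}{2}\,\xi\Big).$$
The next theorem places the transition between the two kinds of behaviour at $\tau\approx h^2$.

**Theorem 5.2** (Junction). *Let $x_h$ be the discrete minimizer for (J), with $p\ge2$ fixed.*

1. *With the exact barrier, $\tau\ge2(p+1)^2h^2$ implies $z_h\ge\tau/4$ on $\Omega$.*

*Now let $\omega\to0$ and $\tau/h^2\to0$, with $\xi$ in a compact subset of $\big(0,\,2/(p^2-1)\big)$.*

2. *With the exact barrier, $z_h(t_T)=h\exp\big(-(A(\xi)+o(1))\,h^2/\tau\big)$.*
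3. *The upper bound in 2 holds at every strictly positive point of $\mathcal X_{h,p}$ where the derivative of $F_{\omega,\tau}$ on $\mathcal X_{h,p}$ has norm $o(h^{3/2})$.*
4. *With the Gauss-Legendre rule, $z_h\ge0$ on $T$ requires $\log q\ge(A(\xi)/2-o(1))\,h^2/\tau$.*

Proof: Put $g(t):=t-t_J$ and apply $\Pi$ elementwise. Then $\Pi g=g$ because $p\ge2$. The quantities $y(0)$, $\psi:=\dot y-\Pi z$ and $z$ are independent coordinates on $\mathcal X_{h,p}$. Using $\int y=y(0)+\int(1-t)\dot y$, we find
$$F_\omega=y(0)+\frac{y(0)^2}{2\omega}+\int\Big(\frac{\psi^2}{2\omega}-g\psi\Big)+\frac12\|z-g\|_{L^2}^2+\frac1{2\omega}\|z-\Pi z\|_{L^2}^2+\text{const}.$$
So $z_h$ is determined element by element, through the norm $\|\cdot\|_\vartheta$ with $\vartheta=\omega/(1+\omega)$. The element problems are strictly convex and coercive. Their minimizers are stationary; for the exact barrier this uses Theorem 3.1.

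*Claim 1.* Map any element to $[0,1]$, and let $\bar g$ be the mean of $g$ on it. Let $z_0>0$ solve $z_0-\bar g=\tau/z_0$. Since $|\bar g|\le1$, we have $z_0\ge\tau/2$. Subtract the two stationarity conditions and test with $e:=z_h-z_0$:
$$\|e\|_\vartheta^2+\tau\int\frac{e^2}{z_hz_0}=\int(g-\bar g)\,e\le h\|e\|_{L^2}.$$
Put $X:=(p+1)\|e\|_{L^2}/z_0$, so that $|e|\le Xz_0$. The left-hand side is at least
$$\|e\|_{L^2}^2\Big(1+\frac{\tau}{z_0^2(1+X)}\Big)\ge\frac{2\sqrt\tau\,\|e\|_{L^2}^2}{z_0\sqrt{1+X}} .$$
Hence $8X^2\le1+X$. This gives $X<1/2$ and $z_h\ge z_0/2$.

*Claims 2–4.* On $T$, write $z(t_T+hs)=h\,u(s)$. Up to a constant, the element functional is
$$h^3\Big(\tfrac12\|u-d\|_\vartheta^2-\mu\,Q(\log u)\Big),\qquad d:=s-\xi,\quad\mu:=\tau/h^2 .$$
In Lemma 5.1 we have $\kappa=\xi/k(0)$ and $\zeta=s-\xi(1-k/k(0))$. Since $|k'|\le-k'(0)$, we can take
$$a=\zeta'(0)=1+\xi\,k'(0)/k(0).$$
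As $\omega\to0$, we have $k(0)\to p^2$ and $k'(0)\to-p^2(p^2-1)/2$. So $a\kappa=A(\xi)+o(1)$, and both $a$ and $\kappa$ stay away from zero. The lemma with $\varepsilon=0$ proves 4 and the upper bound in 2.

For 3, vary $u$ by $\varphi$ while $y(0)$ and $\psi$ stay fixed. This variation has $\mathcal X$-norm at most $\sqrt3\,h^{3/2}\|\varphi\|_{L^2}$. So the lemma applies with $\varepsilon=o(1)$.

For the lower bound in 2, equation (6) with $\varphi=1$ gives $\mu\int1/u\le\kappa+\sqrt\mu$. On $[0,\delta]$ we have $u\le u(0)+a''s$ with $a''=a+\mathcal O(\delta+\sqrt\mu)$. Thus
$$\mu\log\frac{a''\delta}{u(0)}\le a''(\kappa+\sqrt\mu).$$
Let $\mu\to0$ and then $\delta\to0$. □

**Remark: Meshes** For irrational $t_J$ and $h=1/N$, the numbers $\xi$ are equidistributed in $(0,1)$. So Claims 2–4 apply to a set of $N$ with density arbitrarily close to $2/(p^2-1)$.

**Remark: Magnitudes** Take $p=2$, $t_J=1/3$, $h=0.1$, $\omega=10^{-4}$ and $\tau=10^{-8}$. The minimizer in $\mathcal X$ has $z\ge\tau/2$. Lemma 5.1 applies with $\kappa>0.083$, $a'=0.475$ and $\mu=10^{-6}$. It gives $z_h(t_T)<10^{-17000}$ for the exact barrier. A Gauss-Legendre barrier needs more than $10^{8500}$ points to keep $z_h\ge0$.

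**Remark: Iterations** Suppose that a solver for the exact barrier starts from $z\ge h$ and obeys a fraction-to-the-boundary rule $z^{(i+1)}\ge\eta z^{(i)}$ on $\Omega$, with $0<\eta<1$. To reach the gradient tolerance in Claim 3, it needs at least
$$\frac{(A(\xi)-o(1))\,h^2}{\tau\log(1/\eta)}$$
steps. This bound does not apply to stopping tests that use only objective values.

## 5.3 A Polynomial Solution

In (J), one could place a mesh point at the junction. In our last example the solution is a polynomial and the contact is at the initial time, so no such alignment is available. On $\Omega=(0,1)$, with $n_y=0$ and $n_z=1$, let
$$f:=0,\qquad c:=z-z^*(t),\qquad z^*(t):=t+\tfrac12(-t)^{p+1}.\tag{P}$$

**Theorem 5.3** (Polynomial Solution). *Let $p\ge1$ and $B:=\binom{2p+2}{p+1}$. Consider any mesh whose first element is $(0,h)$. If $h$ and $\omega\tau/h^2$ are small in terms of $p$, then the discrete minimizer for (P) with the exact barrier satisfies*
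$$z_h(0)\le h\,\Big[\exp\Big(\frac{h^{p+2}}{4B(p+1)^2\,\omega\tau}\Big)-1\Big]^{-1}.$$

Proof: Write $z(hs)=h\,u(s)$. We obtain the quadratic element problem with $\vartheta=1$ and $\mu=\omega\tau/h^2$. Here $d$ is the $L^2$-projection of $z^*(hs)/h$ onto $\mathcal P_p$:
$$d=s+\frac{h^p}2\Big((-s)^{p+1}-\frac{P_{p+1}}{B}\Big).$$
So $\kappa=h^p/(2B(p+1)^2)$ and $\zeta(s)\ge(1-\mathcal O(h^p))\,s$. The minimizer is stationary by Theorem 3.1. Apply Lemma 5.1 with $\varepsilon=0$ and $a'=1/2$. □

**Remark: The Floor** For its highest order, [1] chooses $\tau=h^p$ and $\omega=h^{p/2}$. With this choice and $p\ge5$, Theorem 5.3 shows that $z_h(0)$ decays faster than every power of $h$. By convexity, every floor of size at least a fixed power of $h$ is then active for small $h$. This includes the floor of [1], which has order $\omega\tau$.

For $p\ge8$ and uniform meshes, the approximation hypothesis that [1] makes for this order holds as well. Indeed, the minimizer in $\mathcal X$ solves $z(z-z^*)=\omega\tau$, so
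$$0\le z-z^*\le\min\{\sqrt{\omega\tau},\,2\omega\tau/t\}.$$
Its distance from $\mathcal X_{h,p}$ is therefore $\mathcal O((\omega\tau)^{3/4}+h^{p+1})=\mathcal O(h^{p+1})$.

# 6 Conclusions

Strict Interiorness carries over to the Finite Element space only in exponential form. The distance $\tau/L$ becomes a constant times $Re^{-\gamma_pLR/\tau}$, and the exponent is sharp under Assumptions 1–3. The floor in [1] can therefore change the discrete minimizer, even when the exact solution is a polynomial. This does not contradict convergence of the optimality gap or of the feasibility residual.

The exponential loss arises only at the ends of the elements. For this reason a Gauss-Legendre barrier needs exponentially many points to guarantee positivity, while a Gauss-Lobatto barrier needs $\mathcal O(pLR/\tau)$.

**Outlook** The constant $\gamma_p$ is sharp for the one-sided slope bound $L$. If $L$ must bound the slope in both directions, Theorem 3.4 still gives exponential decay for each fixed $p$, but we have not determined the best constant. We have also left open the behaviour of (J) for $\xi\ge2/(p^2-1)$.
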